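# Simpler Solvers for Sparse Systems with Large Spectral Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A\in\mathbb R^{n\times d}$ have at most $s$ nonzeros in each row, and suppose that only $k$ of its singular values exceed a constant multiple of the smallest one. Liu, Nguyen, Peng, and Yang showed that $A^\top Ax=b$ can then be solved to high accuracy in $n^{o(1)}\widetilde O(ns+\sqrt{d/k}\,k^2+k^{\omega+\eta})$ bit operations, using a recursive chain of preconditioners. We give a short proof that uses one preconditioner and no recursion. It yields the sharper bound

$$\widetilde O\Big(ns+\sqrt{\min\{s,d/k\}}\;k^2+k^{\omega+\eta}\Big).$$

The preconditioner is built from at most $2ks$ columns of $A$, chosen by length. The solver averages the iterates of an undamped three-term recurrence on sampled rows, and its error is given by a trigonometric identity.

## 1 Introduction

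Least-squares regression, and many problems built on it, come down to solving normal equations $A^\top Ax=b$. Two common features of the input can make this easier. The rows of $A$ may be sparse, so that products with $A$ are cheap. The ill-conditioning may also be confined to $k$ large singular values, so that a low-rank preconditioner is effective. Using both features at once takes care, because the usual low-rank preconditioners are dense.

Liu, Nguyen, Peng, and Yang [LNPY26] did so by sampling rows of $A$ according to ridge leverage scores. A sample of $\widetilde O(k)$ rows gives a sparse preconditioner with relative condition number $O(d/k)$. Used directly, it would require about $\sqrt{d/k}$ passes over $A$. They avoid these passes with a hierarchy of samples at many ridge values, which they solve recursively on lazily represented vectors.

This paper shows that the hierarchy is unnecessary. First, row sparsity improves the relative condition number to $O(\rho)$, where

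$$\rho=\min\{s,\ d/k\}.$$

An accelerated method then takes $O(\sqrt\rho)\le O(s)$ steps to halve the error, so every step can afford to write down dense vectors. Second, a step does not need a pass over $A$. It can use a fresh sample of $\widetilde O(d/\sqrt\rho)$ rows, and for the recurrence we choose, the sampling errors simply add in variance.

**Theorem 1.1 (Main theorem).** *Fix constants $C\ge1$ and $\eta>0$. The input consists of a matrix $A\in\mathbb R^{n\times d}$ of rank $d$ with at most $s$ nonzeros in each row, a vector $b\in\mathbb R^d$, an accuracy $\epsilon\in(0,1)$, and an integer $1\le k<d$ such that*

$$\sigma_{k+1}(A)\le C\sigma_d(A).$$

*Suppose the entries of $A$ and $b$ are $O(\log n)$-bit rationals and $\|A\|,\|b\|,\kappa(A)\le\mathrm{poly}(n)$. Then a randomized algorithm finds, with high probability, a vector $\widetilde x$ with $\|\widetilde x-(A^\top A)^{-1}b\|_2\le\epsilon$ in*

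$$\widetilde O\big(ns+\sqrt\rho\,k^2+k^{\omega+\eta}\big)$$

*bit operations, where $\widetilde O(\cdot)$ hides factors polylogarithmic in $n/\epsilon$.*

Since $\rho\le d/k$, this implies [LNPY26, Theorem 1.1] under the same hypotheses.

**Comparison.** Table 1 sets the two proofs side by side. Ours needs no ridge schedule, top-down construction, lazy vectors, or analysis of nested inexact solvers. Beyond elementary facts, it relies only on the four general tools stated in Section 2.2.

| | [LNPY26] | This paper |
|---|---|---|
| Bit complexity | $n^{o(1)}\widetilde O(ns+\sqrt{d/k}\,k^2+k^{\omega+\eta})$ | $\widetilde O(ns+\sqrt\rho\,k^2+k^{\omega+\eta})$ |
| Ridge levels | $O(\log^{3/2}n)$ | one |
| Solver | recursion of depth $\lceil\sqrt{\log n}\rceil$ | one restarted recurrence |
| Vectors | lazy expression graphs | arrays |

*Table 1: The two proofs of the main theorem.*

**How close is this to input sparsity?** We have $\rho^2k\le ds$, and therefore

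$$\sqrt\rho\,k^2=(\rho^2k)^{1/4}(k^{7/3})^{3/4}\le ds+k^{7/3}.$$

With $\omega<2.372$ [ADW+25], the running time is $\widetilde O(ns+k^{2.372})$. For $n=d$ and constant $s$, this is nearly linear up to $k=d^{0.42}$, whereas the earlier bound is almost linear up to $k=d^{1/3}$. It has the form requested in [ABB+26, Problem 2.5], in the special case of a constant tail condition number, rows of comparable sparsity, and a multiplication exponent of at least $7/3$.

**Related work.** Dense systems with $k$ outliers were studied in [DY24, DMY25, DS25]. Applying the Woodbury formula through a second sketch, as in Lemma 2.5, comes from [DMY25, DS25]. From [LNPY26] we keep the search over scales and the use of ridge-sampled rows as a sparse preconditioner. Ridge leverage scores were developed in [AM15, CMM17], and estimating scores by random projection goes back to [SS11]. The first step of Lemma 4.4 is a special case of the stable-rank embedding results of [CNW16]. The inequality that opens the proof of Lemma 4.3 is familiar from parallel coordinate descent [RT16], although we have not seen the lemma itself elsewhere.

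Our iteration also draws on known ideas. Recomputing the residual between sampled phases is variance reduction [JZ13], and large enough minibatches are known to preserve acceleration [Nit14, All17, BCW22]. Such methods have been combined with low-rank preconditioners [GOS16, MNS+18] and with leverage scores [AKK+20]. The recurrence is the leapfrog scheme for a frictionless oscillator. Oscillatory recurrences for least squares are analyzed in [FB15], and restarted or averaged frictionless dynamics are used for optimization in [Wan24, WSF+26]. Our contribution is the column truncation and the way these ideas are combined to replace the chain.

### 1.1 Roadmap

Section 2 states the standard tools and derives an exactly applicable Woodbury operator. Section 3 outlines the argument. Section 4 normalizes the input, truncates its columns, and estimates and samples ridge scores. Section 5 assembles the preconditioner. Section 6 analyzes the iteration and proves Theorem 1.1.

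## 2 Preliminaries

### 2.1 Notation

We write $H=A^\top A$ and $\sigma_j=\sigma_j(A)$, in decreasing order. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|v\|_G^2=v^\top Gv$. For positive semidefinite matrices, $P\approx Q$ means $c^{-1}Q\preceq P\preceq cQ$ for a constant $c$. All such constants depend only on $C$ and may be used by the algorithm.

Time always means bit operations. *With high probability* means with probability at least $1-(n/\epsilon)^{-c}$ for any desired constant $c$. A smaller failure probability can be obtained by decreasing $\epsilon$.

For a matrix $X$ with rows $x_r^\top$, its ridge matrix and ridge scores are

$$M(X)=X^\top X+I,\qquad \tau_r(X)=x_r^\top M(X)^{-1}x_r.$$

The inequality $\|Xv\|^2\le2\|Yv\|^2+2\|X-Y\|^2\|v\|^2$, used in both directions, shows that

$$\|X-Y\|=O(1)\quad\Longrightarrow\quad M(X)\approx M(Y).\tag{1}$$

**Arithmetic model.** A number is *short* if it has a finite binary expansion with $\widetilde O(1)$ digits before and after the point. A vector or matrix is short if its entries are. Digit counts add under multiplication, so a product of $\widetilde O(1)$ short matrices of polynomial dimensions is short. Arithmetic on short numbers costs $\widetilde O(1)$ per operation and is exact unless we say otherwise.

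### 2.2 Standard Tools

**Lemma 2.1 (Sparse subspace embedding [NN13, Theorem 9]).** *Given $m\le\mathrm{poly}(n/\epsilon)$, one can draw a short matrix $\Pi$ with $\widetilde O(m)$ rows, using $\widetilde O(1)$ time and nonzeros per column, with the following property. For each fixed $X$ of rank at most $m$, with high probability $(\Pi X)^\top\Pi X\approx X^\top X$.*

The nonzeros in the cited construction share one magnitude. We round it to a power of two, which affects only the constant in $\approx$.

**Lemma 2.2 (Random signs [Ach03]).** *Let $R$ have $q$ rows of independent uniform signs. For each fixed $v$, we have $\frac q2\|v\|^2\le\|Rv\|^2\le\frac{3q}2\|v\|^2$ with probability at least $1-2e^{-\Omega(q)}$.*

**Lemma 2.3 (Matrix Bernstein [Tro12, Theorem 1.4]).** *Let $X_r$ be independent, symmetric, mean-zero $d\times d$ matrices with $\|X_r\|\le1/\beta$ and $\sum_r\mathbb EX_r^2\preceq I/\beta$. Then $\|\sum_rX_r\|\le1/2$ with probability at least $1-2de^{-\beta/10}$.*

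**Lemma 2.4 (Fast dense linear algebra [DDH07]).** *In time $\widetilde O(m^{\omega+\eta})$ one can multiply two short $m\times m$ matrices. In the same time, given a short symmetric $m\times m$ matrix $G\succeq I$, one can compute a short symmetric $W\approx G^{-1}$.*

The second statement is logarithmically stable inversion, run to absolute error $1/(2\operatorname{tr}G)$ and then symmetrized.

### 2.3 Finite-Precision Woodbury Primitive

The next lemma produces a fixed symmetric matrix that is applied without rounding. Its later uses therefore need no error analysis.

**Lemma 2.5 (Woodbury operator).** *Let $B\in\mathbb R^{m\times d}$ be short. In time $\widetilde O(\mathrm{nnz}(B)+d+m^{\omega+\eta})$ one can build an implicit short symmetric matrix $Z$ such that, with high probability,*

$$M(B)^{-1}\preceq Z\preceq2M(B)^{-1}.$$

*For short $v$, the product $Zv$ can be computed exactly in time $\widetilde O(\mathrm{nnz}(B)+d+m^2)$.*

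*Proof.* Let $G=BB^\top+I$, so that $M(B)^{-1}=I-B^\top G^{-1}B$. By Lemma 2.1, $M(\Pi B^\top)\approx G$, where $\Pi B^\top$ has size $\widetilde O(m)\times m$. Form $M(\Pi B^\top)$ and invert it by Lemma 2.4. After scaling by a power of two, this gives a short symmetric $W$ with $cG^{-1}\preceq W\preceq G^{-1}$ for a constant $c\in(0,1)$.

Choose $q=\widetilde O(1)$ with $(1-c)^q\le1/\operatorname{tr}M(B)$, and define

$$Y=\sum_{i=0}^{q-1}(I-WG)^iW,\qquad Z=I-B^\top YB.$$

Applying $Z$ takes $O(q)$ products with $B$, $B^\top$, and $W$, so all intermediate numbers are short.

Put $E=I-G^{1/2}WG^{1/2}$. Then $0\preceq E\preceq(1-c)I$, and the geometric sum equals $Y=G^{-1/2}(I-E^q)G^{-1/2}$. Since $\|G^{-1/2}B\|\le1$,

$$0\preceq Z-M(B)^{-1}=B^\top G^{-1/2}E^qG^{-1/2}B\preceq(1-c)^qI\preceq M(B)^{-1}.\qquad\square$$

## 3 Overview

**One ridge level.** We scale $A$ so that $\sigma_d^2$ is about $1/\rho$. Then $M(A)=H+I$ is within a factor $O(\rho)$ of $H$.

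**One preconditioner.** Keeping only the $\min\{d,2ks\}$ longest columns changes $M(A)$ by a constant factor and leaves ridge scores that sum to $O(k)$. We estimate the scores from a single sketch and sample $\widetilde O(k)$ sparse rows. Lemma 2.5 turns the sample into an operator $Z\approx M(A)^{-1}$.

**One recurrence.** To solve $Hy=g$ to constant relative error, we run

$$y_{t+1}=2y_t-y_{t-1}+Z(g-A_t^\top A_ty_t)$$

for $T=O(\sqrt\rho)$ steps, where each $A_t$ is a fresh row sample of $A$. Without sampling, the iterates would oscillate around $H^{-1}g$ with periods $O(\sqrt\rho)$, so their average would be close to it. Each sampling error starts another oscillation, which does not grow. Oversampling by a factor $O(T)$ keeps the total variance of these errors small. Restarting on the residual then gives high accuracy.

## 4 Column Truncation and Ridge Scores

### 4.1 Fixing the Scale

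**Definition 4.1 (Normalized instance).** *An instance with $s$-sparse rows is normalized if $A$ and $b$ are short, their norms are at most $\mathrm{poly}(n)$, and*

$$\sigma_d^2\ge1/\rho,\qquad\sigma_{k+1}^2=O(1/\rho).$$

**Lemma 4.2 (Normalization).** *Theorem 1.1 follows from an algorithm that, with high probability, attains its accuracy and time bounds on normalized instances.*

*Proof.* The matrix $A$ has a nonzero $O(\log n)$-bit entry, so $\sigma_1\ge1/\mathrm{poly}(n)$. Together with the bounds on $\|A\|$ and $\kappa(A)$, this gives $\Lambda^{-1}I\preceq H\preceq\Lambda I$ for a known $\Lambda=\mathrm{poly}(n)$.

Round the nonzero entries of $A$ and $b$ to $O(\log(n/\epsilon))$ binary places, obtaining a system $H'x=b'$. Each singular value changes by a factor of at most $2$, and the solution moves by at most

$$\|H'^{-1}\|\big(\|b'-b\|+\|H'-H\|\,\|H^{-1}b\|\big)\le\epsilon/2.$$

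After adjusting $C$, $\Lambda$, and $\epsilon$ by constant factors, we may thus assume that $A$ and $b$ are short.

The instances $(2^jA,4^jb)$ all have the same solution, and one with $|j|=O(\log n)$ is normalized. For each $j$ in this range, run the algorithm with accuracy $\epsilon/\Lambda^2$ and compute $\|Hx-b\|^2$ exactly for its output $x$. Abandon any such attempt that exceeds the time bound. Return the candidate with the smallest residual. With high probability the normalized run has residual norm at most $\epsilon/\Lambda$, so the returned vector has error at most $\epsilon$. $\square$

From now on the instance is normalized.

### 4.2 Keeping the Longest Columns

Let $F$ be obtained from $A$ by keeping the $\min\{d,2ks\}$ columns of largest Euclidean norm and setting the others to zero. It can be computed in time $\widetilde O(ns)$. Its rows are $s$-sparse, and

$$\operatorname{rank}F\le2k\rho,\qquad\sigma_{k+1}(F)^2\le\sigma_{k+1}^2=O(1/\rho).\tag{2}$$

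**Lemma 4.3 (Truncation and score mass).** *We have $M(F)\approx M(A)$. Moreover,*

$$\sum_r\tau_r(F)=O(k),\qquad\sum_r\tau_r(A)=O(d/\rho).$$

*Proof.* If $X$ has $s$-sparse rows and columns of norm at most $\ell$, then $\|X\|^2\le s\ell^2$. Indeed, Cauchy–Schwarz in each row gives

$$\|Xv\|^2\le s\sum_{r,j}X_{rj}^2v_j^2\le s\ell^2\|v\|^2.$$

For the first claim we may assume $2ks<d$, since otherwise $F=A$. Then $\rho=s$. Let $\ell$ be the smallest norm of a kept column, and let $F'$ consist of the $2ks$ kept columns, each shrunk to norm exactly $\ell$. Deleting and shrinking columns cannot increase singular values. Hence

$$2ks\,\ell^2=\sum_{j=1}^{2ks}\sigma_j(F')^2\le k\cdot s\ell^2+2ks\cdot\sigma_{k+1}^2,$$

which gives $\ell^2\le2\sigma_{k+1}^2$. The columns of $A-F$ have norm at most $\ell$, so $\|A-F\|^2\le2s\sigma_{k+1}^2=O(1)$. Now apply (1).

For the sums, every matrix $X$ satisfies

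$$\sum_r\tau_r(X)=\sum_j\frac{\sigma_j(X)^2}{\sigma_j(X)^2+1}\le k+\operatorname{rank}(X)\,\sigma_{k+1}(X)^2.$$

Use (2) for $F$, and use $k\le d/\rho$ for $A$. $\square$

### 4.3 Scores from a Single Sketch

An oblivious sketch of $F$ may have too many nonzeros to use in every step of the solver. We can, however, afford the few uses needed to estimate scores.

**Lemma 4.4 (Score estimates).** *For $X\in\{A,F\}$, one can compute in time $\widetilde O(ns+k^{\omega+\eta})$ short numbers $u_r$ such that, with high probability, $\tau_r(X)\le u_r\le O(\tau_r(X))$ for all $r$.*

*Proof.* Let $S=\Pi F$, with $\Pi$ from Lemma 2.1 for $m=k$. This matrix has $\widetilde O(k)$ rows and $\widetilde O(ns)$ nonzeros. We first show that $M(S)\approx M(X)$.

Split the singular value decomposition of $F$ into consecutive groups of $k$ terms, largest first, the last group possibly smaller:

$$F=F_0+F_1+\dots+F_J.$$

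By (2), $J\le2\rho$ and $\|F_j\|^2=O(1/\rho)$ for $j\ge1$. With high probability the conclusion of Lemma 2.1 holds for every $F_j$. Since $F_iF_j^\top=0$ for $i\ne j$,

$$\|S-\Pi F_0\|^2=\Big\|\sum_{j\ge1}\Pi F_jF_j^\top\Pi^\top\Big\|\le\sum_{j\ge1}\|\Pi F_j\|^2=O(1).$$

Also $\|F-F_0\|=O(1)$. By (1), the embedding of $F_0$, and Lemma 4.3,

$$M(S)\approx M(\Pi F_0)\approx M(F_0)\approx M(F)\approx M(A).$$

Let $Z_S$ be the operator of Lemma 2.5 for $S$, and put $L=\begin{pmatrix}S\\ I\end{pmatrix}Z_S$. The eigenvalues of $M(S)^{1/2}Z_SM(S)^{1/2}$ lie in $[1,2]$, so those of its square lie in $[1,4]$. Therefore

$$L^\top L=Z_SM(S)Z_S\approx M(S)^{-1}\approx M(X)^{-1},$$

and $\|Lx_r\|^2=\Theta(\tau_r(X))$.

Draw a sign matrix $R$ with $q=\Theta(\log(n/\epsilon))$ rows, and form $RL$ using $q$ products with $S^\top$ and $Z_S$. Each number $\|RLx_r\|^2$ then costs $\widetilde O(s)$. By Lemma 2.2 it equals $\Theta(q\,\tau_r(X))$ for all $r$, with high probability. Scaling by a suitable power of two gives $u_r$. $\square$

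### 4.4 Row Sampling

One sampler serves both the preconditioner and the iteration.

> **SampleRows$(X,\beta)$**
>
> **Input:** $X\in\{A,F\}$, its estimates $u_r\ge\tau_r(X)$, and an integer $\beta\ge1$.
>
> **Output:** a short matrix $B$ with $s$-sparse rows.
>
> **Description:**
> 1. For each nonzero row $x_r^\top$, let $p_r$ be the smallest number in $\{1,\frac14,\frac1{16},\dots\}$ that is at least $\min\{1,\beta u_r\}$.
> 2. Independently for each such row, put $x_r^\top/\sqrt{p_r}$ into $B$ with probability $p_r$.

**Lemma 4.5 (Sampling).** *The deviation $D=B^\top B-X^\top X$ satisfies*

$$\mathbb ED=0,\qquad\mathbb E\big[D\,M(X)^{-1}D\big]\preceq X^\top X/\beta.$$

*With high probability $B$ has $\widetilde O(1+\beta\sum_ru_r)$ rows, and drawing it takes time $\widetilde O(n+\mathrm{nnz}(B))$. If $\beta$ is at least a large constant times $\log(n/\epsilon)$, then $M(B)\approx M(X)$ with high probability.*

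*Proof.* Write $M=M(X)$ and $\tau_r=\tau_r(X)$, and let $\chi_r$ indicate that row $r$ is taken. Then $D$ is the sum of the independent mean-zero matrices $D_r=(\chi_r/p_r-1)x_rx_r^\top$. If $p_r=1$, then $D_r=0$. Otherwise $\tau_r/p_r\le1/\beta$, so

$$\mathbb E[D_rM^{-1}D_r]=(1/p_r-1)\,\tau_r\,x_rx_r^\top\preceq x_rx_r^\top/\beta,\qquad\|M^{-1/2}D_rM^{-1/2}\|\le1/\beta.$$

Summing the first inequality gives the variance bound. Since $X^\top X\preceq M$, Lemma 2.3 applies to the matrices $M^{-1/2}D_rM^{-1/2}$. For large $\beta$ it gives $\frac12M\preceq M(B)\preceq\frac32M$. The row count follows from $p_r\le4\beta u_r$ and a Chernoff bound. $\square$

## 5 Constructing the Preconditioner

**Lemma 5.1 (Preconditioner).** *With high probability, one can build in time $\widetilde O(ns+k^{\omega+\eta})$ an implicit short symmetric matrix $Z$ with*

$$\mu H^{-1}\preceq Z\preceq M(A)^{-1}\tag{3}$$

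*for a known $\mu=\Theta(1/\rho)$. It can be applied exactly to a short vector in time $\widetilde O(d+ks+k^2)$.*

*Proof.* Estimate the scores of $F$ by Lemma 4.4, and let $B=\mathrm{SampleRows}(F,\beta)$ with $\beta=\Theta(\log(n/\epsilon))$. By Lemmas 4.3 and 4.5, $B$ has $\widetilde O(k)$ rows and $\widetilde O(ks)$ nonzeros, and $M(B)\approx M(F)\approx M(A)$.

Apply Lemma 2.5 to $B$ and scale by a power of two, so that $cM(A)^{-1}\preceq Z\preceq M(A)^{-1}$ for a constant $c>0$. Normalization gives $M(A)\preceq(1+\rho)H$, so we may take $\mu=c/(1+\rho)$. $\square$

## 6 Undamped Iteration and Restarts

Fix an operator $Z$ satisfying (3) and valid score estimates for $A$. Expectations in this section refer only to fresh samples and roundings.

### 6.1 The Averaged Recurrence

Let $h<1$ be a short power of two. The map $\mathrm{round}_h$ moves each coordinate at random to one of the two neighboring multiples of $h$, with probabilities that preserve its mean. For a short coordinate this takes $\widetilde O(1)$ random bits. Rounding is then one more source of mean-zero noise, which we analyze together with the sampling.

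> **AveragedSolve$(g)$**
>
> **Input:** a short vector $g\in\mathbb R^d$.
>
> **Output:** an approximation $\bar y$ to $H^{-1}g$.
>
> **Description:**
> 1. Let $T$ be the smallest power of two with $T\ge3/\sqrt\mu$. Set $y_{-1}=y_0=0$.
> 2. For $t=0,\dots,T-1$, draw $A_t=\mathrm{SampleRows}(A,30T)$ and set
> $$y_{t+1}=\mathrm{round}_h\big(2y_t-y_{t-1}+Z(g-A_t^\top A_ty_t)\big).$$
> 3. Return $\bar y=\frac1T\sum_{t=0}^{T-1}y_t$.

**Lemma 6.1 (Halving the error).** *Let $\delta=Tdh^2\|Z^{-1}\|$. Then*

$$\mathbb E\|\bar y-H^{-1}g\|_H^2\le\tfrac12\|H^{-1}g\|_H^2+2\delta,$$

*and every iterate satisfies $\mathbb E\|y_t\|_H^2\le6\|H^{-1}g\|_H^2+6\delta$.*

*Proof.* Put $e_t=H^{1/2}(y_t-H^{-1}g)$ and $K=H^{1/2}ZH^{1/2}$. By (3), $\mu I\preceq K\preceq I$. Note that $e_{-1}=e_0$, $\|e_0\|=\|H^{-1}g\|_H$, and $\|y_t\|_H=\|e_t-e_0\|$.

*The noise.* Let $D_t=A_t^\top A_t-H$, and let $\zeta_t$ be $-ZD_ty_t$ plus the rounding error of step $t$. With $\xi_t=K^{-1/2}H^{1/2}\zeta_t$, the update reads

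$$e_{t+1}=(2I-K)e_t-e_{t-1}+K^{1/2}\xi_t.\tag{4}$$

Each $\xi_t$ has mean zero given the earlier steps, and $\|\xi_t\|^2=\zeta_t^\top Z^{-1}\zeta_t$. The rounding error has squared norm at most $dh^2$, and it has mean zero even given $A_t$. Using $Z\preceq M(A)^{-1}$ and Lemma 4.5, we obtain

$$\mathbb E\|\xi_t\|^2\le\mathbb E\big[y_t^\top D_tZD_ty_t\big]+\frac\delta T\le\frac{\mathbb E\|y_t\|_H^2}{30T}+\frac\delta T.\tag{5}$$

*Solving the recurrence.* Define the symmetric matrix $\Theta=\arcsin(K^{1/2}/2)$. Then

$$2I-K=2\cos2\Theta,\qquad K^{1/2}\cos\Theta=\sin2\Theta,\qquad\cos^2\Theta\succeq\tfrac34I.$$

We claim that

$$(\cos\Theta)\,e_t=\cos\big((2t+1)\Theta\big)e_0+w_t,\qquad w_t=\sum_{0\le j<t}\sin\big(2(t-j)\Theta\big)\xi_j.\tag{6}$$

This is clear for $t=-1$ and $t=0$. It follows for larger $t$ by induction from (4), because sine and cosine both satisfy $f(\phi+2\theta)=2\cos(2\theta)f(\phi)-f(\phi-2\theta)$.

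*The total variance.* Let $V=\sum_{j=0}^{T-1}\mathbb E\|\xi_j\|^2$, which is finite because each $\xi_j$ takes finitely many values. The $\xi_j$ are martingale differences, and their coefficients in $w_t$ are fixed matrices of norm at most $1$. Hence $\mathbb Ew_t=0$ and $\mathbb E\|w_t\|^2\le V$. By (6), $\mathbb E\|e_t\|^2\le\frac43(\|e_0\|^2+V)$, and so

$$\mathbb E\|y_t\|_H^2\le2\|e_0\|^2+2\,\mathbb E\|e_t\|^2\le5(\|e_0\|^2+V).$$

Summing (5) over $t$ now gives $V\le\frac16(\|e_0\|^2+V)+\delta$, that is,

$$V\le\tfrac15\|e_0\|^2+\tfrac65\delta.$$

The last two displays prove the bound on the iterates.

*Averaging.* The identity $2\sin\theta\cos((2t+1)\theta)=\sin((2t+2)\theta)-\sin(2t\theta)$ telescopes, giving

$$\Big\|\frac1T\sum_{t=0}^{T-1}\cos\big((2t+1)\Theta\big)\Big\|=\frac1T\big\|K^{-1/2}\sin(2T\Theta)\big\|\le\frac1{T\sqrt\mu}\le\frac13.$$

The average of the $w_t$ has mean zero and, by convexity, second moment at most $V$. Averaging (6) therefore yields

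$$\mathbb E\|\bar y-H^{-1}g\|_H^2\le\tfrac43\big(\tfrac19\|e_0\|^2+V\big)\le\tfrac12\|e_0\|^2+2\delta.\qquad\square$$

### 6.2 Proof of the Main Theorem

*Proof of Theorem 1.1.* By Lemma 4.2, assume that the instance is normalized. Compute score estimates for $A$ by Lemma 4.4 and the operator $Z$ by Lemma 5.1. This takes time $\widetilde O(ns+k^{\omega+\eta})$ and succeeds with high probability. Condition on success. Starting from $x^{(0)}=0$, repeat

$$x^{(i+1)}=x^{(i)}+\mathrm{AveragedSolve}\big(b-A^\top Ax^{(i)}\big).$$

*Accuracy.* Let $x^\star=H^{-1}b$. Applying Lemma 6.1 conditionally in each round gives

$$\mathbb E\|x^{(i)}-x^\star\|_H^2\le2^{-i}\|x^\star\|_H^2+4\delta.\tag{7}$$

The quantities $\|x^\star\|_H$, $T$, and $\|Z^{-1}\|\le\|H\|/\mu$ are all at most $\mathrm{poly}(n)$. Take both the number of rounds and $\log(1/h)$ to be large constant multiples of $\log(n/\epsilon)$. The right side of (7) then ends below $\epsilon^2\rho^{-1}(n/\epsilon)^{-c}$. Since $H\succeq I/\rho$, Markov's inequality shows that the last iterate has Euclidean error at most $\epsilon$ with high probability.

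*Bit lengths.* Every coordinate of every $y_t$ and $x^{(i)}$ is a multiple of $h/T$. By Lemma 6.1 and (7), these vectors have second moments at most $\mathrm{poly}(n)$. By Markov's inequality and a union bound, with high probability they all have norm at most $\mathrm{poly}(n/\epsilon)$, and so they are short. Each intermediate vector is obtained from them and $b$ by $\widetilde O(1)$ additions and products with short matrices, so it is short too.

*Running time.* Each round computes one residual, in time $\widetilde O(ns)$, and takes $T=O(\sqrt\rho)$ steps. By Lemmas 4.3–4.5, with high probability every $A_t$ has $\widetilde O(Td/\rho)$ rows. A step spends $\widetilde O(n)$ on coin tosses and vector operations, $\widetilde O(sTd/\rho)$ on $A_t$, and $\widetilde O(d+ks+k^2)$ on $Z$. A round therefore costs

$$\widetilde O\big(ns+\sqrt\rho\,n+ds+\sqrt\rho\,ks+\sqrt\rho\,k^2\big)=\widetilde O\big(ns+\sqrt\rho\,k^2\big),$$

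where we used $\sqrt\rho\le s$ and $\sqrt\rho\,k\le d\le n$. There are $O(\log(n/\epsilon))$ rounds. Adding the preprocessing time gives $\widetilde O(ns+\sqrt\rho\,k^2+k^{\omega+\eta})$ bit operations. $\square$

## References

[ABB+26] N. Amsel, Y. Baumann, P. Beckman, et al. Linear systems and eigenvalue problems: Open questions from a Simons workshop. arXiv:2602.05394, 2026.

[Ach03] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *Journal of Computer and System Sciences*, 66(4), 2003.

[ADW+25] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. *SODA*, 2025.

[AKK+20] N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, and A. Sidford. Leverage score sampling for faster accelerated regression and ERM. *ALT*, 2020.

[All17] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

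[AM15] A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.

[BCW22] R. Bollapragada, T. Chen, and R. Ward. On the fast convergence of minibatch heavy ball momentum. arXiv:2206.07553, 2022.

[CMM17] M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*, 2017.

[CNW16] M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.

[DDH07] J. Demmel, I. Dumitriu, and O. Holtz. Fast linear algebra is stable. *Numerische Mathematik*, 108(1), 2007.

[DMY25] M. Dereziński, C. Musco, and J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. *SODA*, 2025.

[DS25] M. Dereziński and A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724, 2025; *SODA*, 2026.

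[DY24] M. Dereziński and J. Yang. Solving dense linear systems faster than via preconditioning. *STOC*, 2024.

[FB15] N. Flammarion and F. Bach. From averaging to acceleration, there is only a step-size. *COLT*, 2015.

[GOS16] A. Gonen, F. Orabona, and S. Shalev-Shwartz. Solving ridge regression using sketched preconditioned SVRG. *ICML*, 2016.

[JZ13] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[LNPY26] Y. P. Liu, H.-A. Nguyen, R. Peng, and J. Yang. Faster solvers for sparse systems with large spectral outliers. Manuscript, 2026.

[MNS+18] C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, and D. P. Woodruff. Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness. *ITCS*, 2018.

[Nit14] A. Nitanda. Stochastic proximal gradient descent with acceleration techniques. *NeurIPS*, 2014.

[NN13] J. Nelson and H. L. Nguyen. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. *FOCS*, 2013. Theorem numbering follows arXiv:1211.1002.

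[RT16] P. Richtárik and M. Takáč. Parallel coordinate descent methods for big data optimization. *Mathematical Programming*, 156, 2016.

[SS11] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40(6), 2011.

[Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

[Wan24] J.-K. Wang. Frictionless Hamiltonian descent and coordinate Hamiltonian descent for strongly convex quadratic problems. arXiv:2402.13988, 2024.

[WSF+26] X. Wang, V. Srinivasan, Q. Fu, S. Mitra, A. Wilson, and A. Wibisono. Accelerated convex optimization via Hamiltonian dynamics with deterministic integration time. arXiv:2606.17260, 2026.
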